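# Even spread of optimal averaged Hausdorff archives on general bi-objective fronts: sharp bounds and a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** Archives that minimize the averaged Hausdorff distance $\Delta_p$ are known to be equally spaced on linear and, in some cases, on circular Pareto fronts. We treat every compact connected bi-objective front, for the Euclidean norm and $1\le p<\infty$, with no assumption on smoothness, convexity or the remaining feasible points. Let $L$ be the length of the front and $m$ the archive size. Let $U$ be the largest relative deviation from $L/m$ among the gaps and the Voronoi cell lengths of an optimal archive. Let $\delta$ be the largest relative amount by which a chord falls short of an arc of length $L/m$. We prove
$$c\,\delta^2\le U\le C\sqrt\delta\,\log(1/\delta)$$
for all $m$, with constants that depend only on $p$. Both exponents are best possible for every $p$, and for $p=2$ the logarithm cannot be removed. For fronts made of finitely many disjoint arcs, $U\to0$ holds if and only if the ratio of arc to chord tends to one uniformly on short arcs.

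**Keywords** Multiobjective optimization · Averaged Hausdorff distance · Optimal archives · Quantization on curves

## 1 Introduction

When two conflicting objectives are minimized, the optimal objective vectors usually fill a curve, the Pareto front. A solver has to represent this curve by a finite archive, and the best choice depends on the performance indicator. The hypervolume indicator, for instance, leads to a point density that varies with the slope of the front [1]. The averaged Hausdorff distance $\Delta_p$ of Schütze et al. [13] is used when an even spread is wanted.

The theoretical support for this practice comes from special shapes. Rudolph, Schütze, Grimme, Domínguez-Medina and Trautmann [11, Theorems 3–5] proved that optimal $\Delta_p$ archives are equally spaced on linear fronts and, for $p\in\{1,2\}$, on the concave quarter circle. The convex circular front was treated in [12]. For other shapes, including disconnected ones, the evidence in [11] is numerical.

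This paper has two aims. The first is to extend the theorem on linear fronts to all compact connected fronts. We bound the unevenness of every optimal archive from above and below by one geometric quantity, the difference between arc and chord at the scale $L/m$ (Theorem 1), and we show that the bounds are sharp (Theorem 2). The second aim is to determine when *all* gaps and *all* cells have length $(1+o(1))L/m$. For fronts made of finitely many disjoint arcs, this happens exactly when the arcs are asymptotically smooth (Corollary 1 and Theorem 3). In particular it happens for $C^1$ arcs, while a single corner prevents it. On circular fronts, the exact results of [11, 12] remain more precise than our general bound.

Minimizing the IGD part of $\Delta_p$ is a quantization problem for arc length, and the closest general results belong to that field. Graf and Luschgy [6, Theorem 13.12] found the leading term of the optimal error on rectifiable curves. Aydın [2, Theorem 1.8] showed that asymptotically optimal point sets converge weakly to normalized arc length. Neither statement controls an individual cell or gap. Individual cells are controlled up to constant factors in [7] for absolutely continuous measures, and in [14] for Ahlfors–David measures. Asymptotically exact statements on individual cells, as suggested by Gersho's conjecture, are known for certain distributions on the real line [3, 5]. Explicit solutions exist for some special curves [10]. These works involve neither the GD part of $\Delta_p$ nor a feasibility constraint. For a different indicator, Emmerich et al. [4] obtain exactly equal spacing in the $\ell_1$ norm, in which a connected front is isometric to an interval. In the Euclidean norm this isometry exists only for linear fronts.

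Section 2 fixes the notation. Section 3 contains the results and their proofs, and Sect. 4 concludes.

## 2 Background

Let $f:X\to\mathbb R^2$ be the objective function, $F=f(X)$, and $F^*$ the set of nondominated points of $F$. The norm is Euclidean and $1\le p<\infty$.

Until Sect. 3.4 we assume that $F^*$ is compact, connected and not a single point. It is then the graph of a continuous strictly decreasing function. Let $\varphi:[0,L]\to F^*$ be its parametrization by arc length. The length of a monotone arc is at most the $\ell_1$ distance of its end points, so
$$|s-t|/\sqrt2\le\|\varphi(s)-\varphi(t)\|\le|s-t|.\tag{1}$$
We identify an archive with its image, a multiset $Y=\{y_1,\dots,y_m\}\subset F$, and put $\lambda=L/m$.

**Definition 1** ([11, 13]) Let
$$G(Y)=\lambda\sum_{i=1}^m d(y_i,F^*)^p,\qquad E(Y)=\int_0^L d(\varphi(s),Y)^p\,ds .$$
Then $\mathsf{GD}_p=(G/L)^{1/p}$, $\mathsf{IGD}_p=(E/L)^{1/p}$ and $\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p)$. An archive is *optimal* if it minimizes $\Delta_p$ among all archives of size $m$ in $F$.

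Optimal archives exist whenever $F$ is compact. The choice $F=F^*$ gives the indicator $\mathsf{L\text{-}IGD}_p$ of [11], which is therefore covered as well.

**Definition 2** The *cell* of $y_i$ is the closed set
$$V_i=\{s:\|\varphi(s)-y_i\|=d(\varphi(s),Y)\},$$
and $I_i$ is the smallest interval containing it.

- The *cell lengths* of $Y$ are, for each $i$, the length $|I_i|$ and the greatest length of an interval contained in $V_i$. Both are zero if $V_i$ is empty.
- The *gaps* of $Y$ are the distances $\min_{j\ne i}\|y_i-y_j\|$ (if $m\geq 2$) and the *end gaps* $2d(\varphi(0),Y)$ and $2d(\varphi(L),Y)$.
- The *unevenness* $U(Y)$ is the maximum of $|x/\lambda-1|$ over all cell lengths and gaps $x$.

Thus $U$ is small when all points represent nearly equal parts of the front and are nearly $\lambda$ apart. The optimal archive of a linear front has $U=0$.

**Definition 3** The *defect* of $I=[s,t]$ is $\vartheta(I)=t-s-\|\varphi(t)-\varphi(s)\|$. Put
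$$\delta(h)=\frac1h\max_{|I|\le h}\vartheta(I).$$
The front is *asymptotically smooth* if $\delta(h)\to0$ as $h\to0$.

This notion is due to Pommerenke [9]. It says that the ratio of arc to chord tends to one uniformly on short arcs. We abbreviate $\delta=\delta(\lambda)$. By (1), $0\le\delta<0.3$.

## 3 Optimal $\Delta_p$ archives

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $p$. Since $U$ and $\delta$ are invariant under scaling, **we take $\lambda=1$ and $L=m$ in all lemmas, propositions and proofs of Sects. 3.1–3.3.** We write $\gamma_p=2^{-p}/(p+1)$.

### 3.1 Defects and exchanges

Bernoulli's inequality gives, for $x\ge0$ and $r>0$,
$$x^{p+1}\ge r^{p+1}+(p+1)r^p(x-r)+p\,r^{p-1}(x-r)^2.\tag{2}$$
Given $0\le t_1\le\dots\le t_m\le m$, put
$$s_0=0,\quad s_i=\tfrac12(t_i+t_{i+1}),\quad s_m=m,\qquad a_i=t_i-s_{i-1},\quad b_i=s_i-t_i .$$
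The $2m$ numbers $a_i,b_i$ have mean $1/2$. Hence (2) yields
$$\int_0^m\min_i|s-t_i|^p\,ds=\sum_i\frac{a_i^{p+1}+b_i^{p+1}}{p+1}\ge\gamma_pm+c\sum_i\Big[(a_i-\tfrac12)^2+(b_i-\tfrac12)^2\Big].\tag{3}$$

For any archive let $\rho=\max_s d(\varphi(s),Y)$. By (1), the set where $d(\varphi(s),Y)<1/8$ has measure at most $m\sqrt2/4$. Therefore
$$E(Y)\ge\tfrac12\,8^{-p}m,\qquad\rho\ge\tfrac18.\tag{4}$$

**Lemma 1** *We have $\vartheta(I)=\min_{\|e\|=1}\frac12\int_I\|\varphi'-e\|^2$. In particular, $\vartheta$ is monotone under inclusion. If $|I\cap J|\ge a>0$, then*
$$\vartheta(I\cup J)\le(2+4|J|/a)\,(\vartheta(I)+\vartheta(J)).$$

*Proof* The first claim follows from $\frac12\|\varphi'-e\|^2=1-\langle\varphi',e\rangle$. Let $e_I,e_J$ be minimizers for $I$ and $J$. Integration over $I\cap J$ gives $a\|e_I-e_J\|^2\le4(\vartheta(I)+\vartheta(J))$. Using $e_I$ on the union gives $\vartheta(I\cup J)\le\vartheta(I)+2\vartheta(J)+|J|\,\|e_I-e_J\|^2$. □

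By repeated application, intervals of length $O(1)$ have defect $O(\delta)$.

An *exchange* replaces some points of $Y$ by equally many points of $F^*$. It is always feasible. It never increases $G$, and it lowers $G$ if it removes a point outside $F^*$.

We call $Y$ *stable* if no exchange lowers $E$. We call it *semistable* if it is stable, or if $Y\not\subset F^*$ and no exchange that removes a point outside $F^*$ lowers $E$. An optimal archive with $G<E$ is stable, and this includes the case $Y\subset F^*$. It follows that every optimal archive is semistable.

The next lemma adapts the insertion and removal arguments of quantization theory [7] to this weak form of optimality.

**Lemma 2** *If $Y$ is semistable, then all cells have positive measure, $\rho\le C$ and $U(Y)\le C$.*

*Proof* A point whose cell has measure zero lies outside $F^*$, and exchanging it for a new point of $F^*$ would lower $E$. So there is no such point.

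Exchanging all points for the $\varphi(i-\frac12)$ shows that $E(Y)\le\gamma_pm\le m$. Hence $\rho\le m+1\le2m$. Let $\rho$ be attained at $s^*$, and let $H=\{s\in[0,m]:|s-s^*|\le\rho/4\}$. Then $|H|\ge\rho/4$, and on $H$ we have $d(\varphi(s),Y)\ge3\rho/4$ and $\|\varphi(s)-\varphi(s^*)\|\le\rho/4$. Thus every archive containing $\varphi(s^*)$ saves at least $c_1\rho^{p+1}$ in the integral over $H$, where $c_1=c_1(p)>0$.

Fix an integer $K$ with $3(2/K)^p\le c_1/2$. If $m<2K+4$, then $c_1\rho^{p+1}\le E(Y)\le m$ bounds $\rho$. Assume now that $m\ge2K+4$.

Partition $[0,m]$ into measurable sets $W_i\subset V_i$. Call $i$ *light* if $\int_{W_i}(1+\|\varphi-y_i\|^p)\le4$. These integrals sum to at most $2m$, so at least $m/2$ indices are light. Let $\varphi(q_i)$ be a front point nearest to $y_i$. Divide $[0,m]$ into $\lfloor m/(2K+4)\rfloor$ equal intervals. One of them, $J$, contains $q_i$ for at least $K+2$ light indices, and $|J|\le4K+8$.

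Choose $k$ with $y_k\notin F^*$ if possible, and arbitrarily otherwise. Remove $y_k$ and $K+1$ further points with light index and $q_i\in J$. Insert $\varphi(s^*)$, one point $\varphi(q)$ with $q\in J$, and the images of the midpoints of $K$ equal parts of $I_k$.

For a removed light index $i$ and $s\in W_i$,
$$\|\varphi(s)-\varphi(q)\|\le2\|\varphi(s)-y_i\|+4K+8 .$$
So these sets contribute at most $C$ to the new integral. By (1), $|I_k|\le3\rho$, so $W_k$ contributes at most $3\rho(2\rho/K)^p\le c_1\rho^{p+1}/2$. Elsewhere the integrand does not increase. Semistability gives $0\le C-c_1\rho^{p+1}/2$, that is, $\rho\le C$.

Cell lengths are at most $3\rho$ and end gaps are at most $2\rho$. If $m\ge2$, each cell meets another one because $[0,m]$ is connected. Hence the other gaps are at most $2\rho$ as well. □

We now transfer the archive to the parameter interval. It is essential that the second error below is of order $\delta$ and not $\sqrt\delta$.

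**Lemma 3** *If $Y$ is semistable, then $\vartheta(I_i)\le C\delta$, and there are $t_i\in I_i$ with*
$$\|y_i-\varphi(t_i)\|\le C\sqrt\delta,\qquad\|\varphi(s)-y_i\|\ge|s-t_i|-\vartheta(I_i)\quad(s\in V_i).\tag{5}$$

*Proof* The bound on $\vartheta(I_i)$ follows from Lemmas 1 and 2. Drop the index $i$. Write $I=[\alpha,\beta]$, let $e$ be the direction of its chord, and put $\psi(s)=\varphi(\alpha)+(s-\alpha)e$ and $R=\varphi-\psi$. For $s,s'\in I$, Lemma 1 gives
$$|\langle R(s),e\rangle|\le\vartheta(I),\qquad\|R(s)-R(s')\|^2\le2|I|\vartheta(I)\le C\delta .$$

Let $t\in I$ minimize $\|\psi(t)-y\|$, and put $w=\psi(t)-y$. Then $(s-t)\langle e,w\rangle\ge0$ on $I$, and
$$\varphi(s)-y=(s-t)e+w+R(s).$$
Taking the component along $e$ proves the second inequality in (5).

Let $z=\|y-\varphi(t)\|=\|w+R(t)\|$. Squaring the last identity gives
$$\|\varphi(s)-y\|^2\ge(s-t)^2-C\delta+\|w+R(s)\|^2\ge(s-t)^2+\tfrac12z^2-C_1\delta .$$
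Suppose that $z^2>2C_1\delta$. Then $\varphi(t)$ is strictly closer than $y$ to every $\varphi(s)$ with $s\in V$. This forces $y\notin F^*$, and exchanging $y$ for $\varphi(t)$ lowers $E$, a contradiction. □

### 3.2 Optimal archives for connected Pareto fronts

Put
$$\eta=\sqrt\delta\,\big(1+\log\min\{m,1/\delta\}\big),$$
with $\eta=0$ if $\delta=0$. Note that $\eta\le2\sqrt\delta\log(1/\delta)$ for $\delta>0$.

**Theorem 1** *For every $p\in[1,\infty)$ there are $c,C,\delta_0>0$ with the following property. Let the bi-objective front $F^*$ be compact, connected and not a single point, and let $Y$ be an optimal archive of any size $m\ge1$. Then*
$$c\,\delta^2\le U(Y)\le C\eta.\tag{6}$$
*If $\delta\le\delta_0$, then for a suitable numbering of $Y$ there are $t_1<\dots<t_m$ in $[0,L]$ such that, with $t_0=-t_1$ and $t_{m+1}=2L-t_m$,*
$$\begin{aligned}\|y_i-\varphi(t_i)\|&\le C\sqrt\delta\,\lambda&&(1\le i\le m),\\ |t_{i+1}-t_i-\lambda|&\le C\eta\,\lambda&&(0\le i\le m),\\ |t_i-(i-\tfrac12)\lambda|&\le Cm\sqrt\delta\,\lambda&&(1\le i\le m).\end{aligned}\tag{7}$$

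For a linear front $\delta=0$, and (7) reduces to Theorem 3 of [11]. We prove the two sides of (6) separately.

**Proposition 1** *If $Y$ is stable and $\delta$ is below a constant depending only on $p$, then $U(Y)\le C\eta$ and (7) holds.*

*Proof* Take the $t_i$ from Lemma 3, number the points so that $t_1\le\dots\le t_m$, and define $s_i,a_i,b_i$ as in Sect. 3.1.

*Step 1: location of the cells.* Suppose that $t_{i+1}-t_i\le1$, and exchange $y_i$ for the point $\varphi(s^*)$ from the proof of Lemma 2. By (4), this saves at least $c$ on $H$. The distance to the archive grows only on $V_i$, and by at most $\|y_i-y_{i+1}\|$. So the loss is at most $C(t_{i+1}-t_i+\sqrt\delta)$. For small $\delta$, stability therefore gives $t_{i+1}-t_i\ge c$ for all $1\le i<m$.

If $s\in V_i$, then (5) gives $|s-t_i|\le|s-t_j|+C\sqrt\delta$ for every $j$. Taking $j=i\pm1$ proves the right inclusion in
$$(s_{i-1}+C\sqrt\delta,\;s_i-C\sqrt\delta)\subset V_i\subset[s_{i-1}-C\sqrt\delta,\;s_i+C\sqrt\delta].\tag{8}$$
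The left inclusion follows because the cells cover $[0,m]$. From (5) we also get
$$d(\varphi(s),Y)\ge|s-t_i|-C\delta\qquad(s_{i-1}\le s\le s_i).\tag{9}$$
Together with Lemma 2, these estimates show that $c\le s_i-s_{i-1}\le C$.

*Step 2: exchanges of blocks.* A *block* is a set $B=\{j,\dots,k\}$ of $n$ consecutive indices. Put $I_B=[s_{j-1},s_k]$ and $r_B=|I_B|/(2n)$. Then $r_B\in[c,C]$ is the mean of the $a_i,b_i$ with $i\in B$. By (9), the contribution of $I_B$ to $E(Y)$ is at least
$$\frac1{p+1}\sum_{i\in B}(a_i^{p+1}+b_i^{p+1})-C\delta n .$$

Replace the points of $B$ by the images of the midpoints of $\nu$ equal parts of $I_B$. By (1), the new contribution of $I_B$ is at most
$$\frac{2n\,r_B^{p+1}}{p+1}\Big(\frac n\nu\Big)^p .$$
Outside $I_B$, by (8), the distance can grow only within $C\sqrt\delta$ of the ends of $I_B$. There the neighbor $y_{j-1}$ or $y_{k+1}$ is at distance at most $d(\varphi(s),Y)+C\sqrt\delta$, by (5) and (9). So the loss outside $I_B$ is at most $C\delta$.

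For $\nu=n$, stability and (2) give
$$\sum_{i\in B}\big[(a_i-r_B)^2+(b_i-r_B)^2\big]\le C\delta n\qquad\text{for every block }B.\tag{10}$$

Next take disjoint blocks $B,B'$ of sizes $n,n'\in[N,2N]$, where $N\ge2$. Replace them simultaneously by $n+1$ and $n'-1$ points. If they are adjacent, the strips at their common end lie in $I_B\cup I_{B'}$ and are already accounted for. Stability and Jensen's inequality give
$$n\,r_B^{p+1}\big[1-(1+\tfrac1n)^{-p}\big]\le n'r_{B'}^{p+1}\big[(1-\tfrac1{n'})^{-p}-1\big]+C\delta N .$$
The left side is $p\,r_B^{p+1}+O(1/N)$, and the first term on the right is $p\,r_{B'}^{p+1}+O(1/N)$. By symmetry,
$$|r_B-r_{B'}|\le C(1/N+\delta N).\tag{11}$$

*Step 3: from blocks to single points.* If $\delta=0$, then (10) with $B=\{1,\dots,m\}$ gives $a_i=b_i=\frac12$. Otherwise let $N=\lceil\delta^{-1/2}\rceil$. If $m<2N$, use the single block $\{1,\dots,m\}$, for which $r_B=\frac12$. If $m\ge2N$, split the indices into blocks with sizes in $[N,2N]$. The weighted mean of their $r_B$ is $\frac12$, so (11) gives $r_B=\frac12+O(\sqrt\delta)$ for each of them.

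If $B'\subset B$ are blocks with $|B'|\ge|B|/3$, then $|r_{B'}-r_B|\le C\sqrt\delta$ by (10) and the Cauchy–Schwarz inequality. Every singleton is reached from its starting block by at most $\lceil\log_2\min\{m,2N\}\rceil$ halvings. A last application of (10), to the singleton, gives
$$a_i=\tfrac12+O(\eta),\qquad b_i=\tfrac12+O(\eta).$$

*Step 4: conclusion.* The first two lines of (7) are now proved. The third follows from (10) with $B=\{1,\dots,m\}$ and the Cauchy–Schwarz inequality.

By (8), all cell lengths are $1+O(\eta)$. By (5) and Lemma 1, so are the end gaps and the distances $\|y_{i+1}-y_i\|$. For $|i-j|\ge2$, (1) gives $\|y_i-y_j\|\ge\sqrt2-O(\eta)$. Hence all gaps are $1+O(\eta)$. □

Inequality (10) is a bound on mean oscillation in the sense of John and Nirenberg, and the halving in Step 3 is the standard argument for such bounds.

The lower bound in (6) depends on optimality. Indeed, a polygonal front with vertices at the parameters $(i-\frac12)\lambda$ carries an archive with $U=0$, namely these vertices.

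**Proposition 2** *There is $\varepsilon_0=\varepsilon_0(p)>0$ such that the following holds whenever $U(Y)\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $Y$ is semistable, then $d(y_i,F^*)\le1/20$ for all $i$.*

*(b) If $Y$ is stable, then $\delta\le C\sqrt\varepsilon$.*

*Proof* Fix $i$ and drop it from the notation. Let $\tau$ be the midpoint of $I$, and put $h(s)=\|\varphi(s)-y\|$. The bounds on the cell lengths give $\big||I|-1\big|\le\varepsilon$, $|I\setminus V|\le2\varepsilon$ and $[\tau-\frac13,\tau+\frac13]\subset V$.

An end point of $I$ is either an end point of $[0,m]$ or belongs to a second cell. In both cases the bounds on the gaps show that $h\ge(1-\varepsilon)/2$ there. Since $h$ is 1-Lipschitz,
$$h(s)\ge|s-\tau|-\varepsilon\qquad(s\in I).\tag{12}$$
Assume that $y\notin F^*$ or that $Y$ is stable. Then exchanging $y$ for $\varphi(t)$ does not lower $E$, so
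$$\int_Vh^p\le\int_V\|\varphi(s)-\varphi(t)\|^p\,ds\qquad(t\in I).\tag{13}$$

(a) For $t=\tau$, (13) gives
$$\int_V\big[h^p-(|s-\tau|-\varepsilon)_+^p\big]\,ds\le C\varepsilon,$$
and the integrand is nonnegative by (12). Let $u=1/32$ and $\xi=h(\tau+u)-u+\varepsilon\ge0$. On $[\tau+u/2,\tau+u]$ we have $h(s)\ge|s-\tau|-\varepsilon+\xi$, so the integrand is at least $c\xi$ there. Hence $\xi\le C\varepsilon$. The same argument applies on the left, and so
$$\|\varphi(\tau\pm u)-y\|\le u+C\varepsilon.\tag{14}$$
This proves (a).

(b) Now (13) and (14) hold for every point. Let $t=\tau$ or $t=\tau+\sqrt\varepsilon$. Then
$$\int_I|s-t|^p\,ds\le\int_I|s-\tau|^p\,ds+C\varepsilon,$$
because the left side is an even function of $t-\tau$ with bounded second derivative. With (12) and (13), this gives
$$\int_I\big(|s-t|^p-\|\varphi(s)-\varphi(t)\|^p\big)\,ds\le C\varepsilon .$$

The integrand is at least $|s-t|^{p-1}$ times the defect of the interval between $s$ and $t$. For $t=\tau$, restrict the integral to $[\tau+\frac14,\tau+\frac13]$. For $t=\tau+\sqrt\varepsilon$, restrict it to $[\tau-\frac13,\tau-\frac14]$. By monotonicity of $\vartheta$,
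$$\vartheta([\tau,\tau+\tfrac14])\le C\varepsilon,\qquad\vartheta([\tau-\tfrac14,\tau+\sqrt\varepsilon])\le C\varepsilon .$$
These intervals overlap in length $\sqrt\varepsilon$. By Lemma 1, each $J_i=[\tau_i-\frac14,\tau_i+\frac14]$ therefore has defect at most $C\sqrt\varepsilon$.

Number the points so that $\tau_1\le\dots\le\tau_m$. Since the $I_i$ cover $[0,m]$, the numbers $\tau_{i+1}-\tau_i$, $2\tau_1$ and $2(m-\tau_m)$ are at most $1+\varepsilon$. On the other hand, (14) and the bounds on the gaps give
$$\|\varphi(\tau_{i+1}-u)-\varphi(\tau_i+u)\|\ge1-2u-C\varepsilon .$$
Hence $M_i=[\tau_i+u,\tau_{i+1}-u]$ has length $1-2u+O(\varepsilon)$ and defect $O(\varepsilon)$. In the same way, the end gaps show that $M_0=[0,\tau_1-u]$ and $M_m=[\tau_m+u,m]$ have length $\frac12-u+O(\varepsilon)$ and defect $O(\varepsilon)$.

Consecutive members of the chain $M_0,J_1,M_1,\dots,J_m,M_m$ overlap in length $\frac14-u$. Every interval of length at most one is covered by a bounded number of consecutive members. Lemma 1 now gives $\delta\le C\sqrt\varepsilon$. □

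*Proof of Theorem 1* The optimal archive $Y$ is semistable. By Lemma 3, $G(Y)\le C\delta^{p/2}m$. For $\delta\le\delta_0$ with $\delta_0$ small, this is less than $E(Y)$ by (4). Then $Y$ is stable and Proposition 1 applies. For $\delta>\delta_0$ we have $\eta\ge\sqrt{\delta_0}$, and the upper bound follows from Lemma 2.

The lower bound is trivial if $U(Y)\ge\varepsilon_0$. Otherwise Proposition 2(a) and (4) give $G(Y)\le20^{-p}m<E(Y)$, so $Y$ is stable. Apply Proposition 2(b) and let $\varepsilon\downarrow U(Y)$. □

**Corollary 1** *Let $F^*$ be as in Theorem 1, and let $Y_m$ be an optimal archive of size $m$ for each $m$.*

*(a) $U(Y_m)\to0$ if and only if $F^*$ is asymptotically smooth.*

*(b) If $\varphi$ is $C^1$, then $U(Y_m)\to0$. If $\varphi'$ is Hölder continuous with exponent $\alpha\in(0,1]$, then $U(Y_m)=O(m^{-\alpha}\log m)$, with a constant depending on $p$ and the front.*

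*(c) If $F^*$ is convex or concave, then $U(Y_m)\to0$ if and only if $F^*$ has no corner.*

*Proof* Part (a) follows from (6), since $\delta(h)\le2\delta(L/m)$ for $L/(m+1)<h\le L/m$.

For (b), Lemma 1 gives $\delta(h)\le\omega(h)^2/2$, where $\omega$ is the modulus of continuity of $\varphi'$.

For (c), a convex or concave arc without corners is $C^1$. A corner with turning angle $2\theta$ gives $\liminf_{h\to0}\delta(h)\ge1-\cos\theta>0$. □

### 3.3 Optimal archives for circular and polygonal Pareto fronts

The following examples show that (6) is sharp. Part (a) was suggested by work of Khanin, Khmelev and Sobolevskii [8], who found logarithmically large velocities of action minimizers in bounded time-dependent potentials. Here, isolated feasible points near the front play the role of the potential.

**Theorem 2**

*(a) Let $p=2$. For every large $m$ there is a compact set $F$ with a convex circular front and $\delta\asymp m^{-2}$ whose optimal archive satisfies $U\ge c\sqrt\delta\log(1/\delta)$.*

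*(b) Let $1\le p<\infty$. For every large $m$ there is a polygonal front with $\delta\asymp m^{-2}$ such that, for every $F$ with this front, all optimal archives satisfy $U\ge c\sqrt\delta$.*

*(c) Let $1\le p<\infty$ and let $m$ be odd. There are compact sets $F$ with convex polygonal fronts and arbitrarily small $\delta>0$ whose optimal archives satisfy $U\le C(p,m)\,\delta^2$.*

*Proof* (a) Let $F^*$ be a convex circular front of length $m$ and curvature $\kappa=a/m$, where $a$ is a small absolute constant. Then $\delta\sim\kappa^2/24$ as $m\to\infty$.

Put $\varepsilon=1/50$, $w_0=w_m=\frac12$ and $w_i=1$ otherwise. For $0\le i\le m$ define
$$g_i=1+\varepsilon\kappa\,(\mu-\log(i+1)),\qquad\mu=\frac1m\sum_{i=0}^mw_i\log(i+1)=\log m+O(1).$$
Then $\sum w_ig_i=m$. For $j\le i\le k$ we have $\frac{k+1}{i+1}\le\frac{k-j+1}{i-j+1}$. Since $\int_0^1\log^2x\,dx=2$, it follows that
$$\sum_{i=j}^k(g_i-g_k)^2\le2\varepsilon^2\kappa^2(k-j+1).\tag{15}$$

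Let $\tau_1=g_0/2$ and $\tau_{i+1}=\tau_i+g_i$. Move $\varphi(\tau_i)$ by $\zeta=\kappa/24$ towards the center of the circle, and call the result $z_i$. These points are dominated, so $F=F^*\cup\{z_1,\dots,z_m\}$ has front $F^*$. By (4), for large $m$ every archive in $F$ satisfies $G<E$. Thus an optimal archive $Y$ minimizes $E$.

By (15) and the Cauchy–Schwarz inequality, $\tau_i=i-\frac12+O(a)$. By (7), the same holds for $t_i$. For small $a$, each $y_i$ is therefore either $z_i$ or a point of $F^*$. Put $\nu_i=1$ in the first case and $\nu_i=0$ in the second.

Let $\varphi(\sigma_i)$ be the radial projection of $y_i$. Put $x_0=2\sigma_1$, $x_i=\sigma_{i+1}-\sigma_i$ and $x_m=2(m-\sigma_m)$. The $x_i$, by (7), and the $g_i$ are $1+o(1)$ uniformly in $i$. With $\chi(v)=(2/\kappa)^2\sin^2(\kappa v/2)$ we have
$$\|\varphi(s)-y_i\|^2=\chi(s-\sigma_i)+\nu_i\big(\zeta^2-\kappa\zeta\chi(s-\sigma_i)\big).$$

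On $[\sigma_i,\sigma_{i+1}]$ only $y_i$ and $y_{i+1}$ can be nearest. Assigning the two halves of the interval to these points is incorrect only within $O(\kappa^2)$ of the midpoint, and this changes the integral by $O(\kappa^4)$. Hence the interval contributes
$$\Phi(x_i)-(\nu_i+\nu_{i+1})\frac{\kappa^2}{1152}+o(\kappa^2),\qquad\text{where }\ \Phi(x)=2\int_0^{x/2}\chi ,$$
to $E$, uniformly in $i$. Likewise $[0,\sigma_1]$ contributes $\frac12\Phi(x_0)-\nu_1\kappa^2/1152+o(\kappa^2)$, and the other end is symmetric. Note that $0\le\Phi''\le1$ on $[0,2]$.

Suppose that $j,\dots,k$ is a maximal run of $n\ge1$ indices with $\nu_i=0$. Replace its points by $z_j,\dots,z_k$. This changes $x_{j-1},\dots,x_k$ into $g_{j-1},\dots,g_k$ and preserves their weighted mean $\bar g$. Jensen's inequality, Taylor's formula and (15) give
$$\sum_{i=j-1}^kw_i\big(\Phi(g_i)-\Phi(x_i)\big)\le\frac12\sum_{i=j-1}^kw_i(g_i-\bar g)^2\le\varepsilon^2\kappa^2(n+1).$$
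So $E$ changes by at most $n\kappa^2\big(2\varepsilon^2-\frac1{576}+o(1)\big)<0$, a contradiction.

Thus $Y=\{z_1,\dots,z_m\}$. Its first end gap is $g_0+O(\kappa^2)=1+\varepsilon\kappa\mu+O(\kappa^2)$, which proves (a).

(b) Let $F^*$ consist of $m$ edges of length one whose directions alternate between the angles $-\pi/4\pm\theta$. Take $\theta=K/m$ with a constant $K$ to be chosen. Then $\delta=1-\cos\theta$.

Suppose that an optimal archive has $U(Y)\le\varepsilon/m$, where $\varepsilon>0$ is another constant. Summing the cell lengths from both ends and using (8) gives $|s_i-i|\le\varepsilon+O(\theta)$. For large $m$ we thus have $I_i\subset[i-1-2\varepsilon,\,i+2\varepsilon]$, and Lemma 1 gives $\vartheta(I_i)\le8\varepsilon\theta^2$. By (5) and (3),
$$E(Y)\ge\gamma_pm-C\varepsilon K^2/m .$$

For comparison, let $n=\lfloor m/3\rfloor$. Divide each of $[0,n+\frac14]$ and $[m-n+\frac14,m]$ into $n$ equal parts, and divide the rest into unit intervals. Take the images of all midpoints as an archive. If chords are replaced by arcs, its value of $E$ is at most $\gamma_pm+C/m$.

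Each unit interval contains a vertex at distance $\frac14$ from its midpoint. On its last eighth, the chord to the midpoint is shorter than the arc by at least $c\theta^2$. This archive therefore has $G=0$ and
$$E\le\gamma_pm+(C-cK^2)/m .$$
For large $K$ and small $\varepsilon$, both depending only on $p$, this contradicts optimality. Hence $U(Y)>\varepsilon/m\ge c\sqrt\delta$.

(c) Let $m=2n+1$, and allow constants to depend on $m$. In orthonormal coordinates whose second axis points along $(1,1)$, put
$$\varphi(s)=(s\cos\theta,\,|s|\sin\theta)\quad(|s|\le m/2),\qquad z=(0,\zeta),\quad\zeta=K\theta^3 .$$
Let $F=F^*\cup\{z\}$. We first fix a large $K$ and then let $\theta\to0$. Again $\delta=1-\cos\theta$, and optimal archives minimize $E$.

By (7) and (8), an optimal archive can be numbered $y_{-n},\dots,y_n$ with $y_i=\varphi(i)+O(\theta)$. Only $y_0$ can equal $z$, and only its cell meets both edges.

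Suppose that $y_0=\varphi(x)$. By Lemma 1, the interval between $x$ and any $s$ has defect at most $2\theta^2|x|$. Hence (3) gives
$$E(Y)\ge\gamma_pm+cx^2-C\theta^2|x|\ge\gamma_pm-C\theta^4,$$
with constants independent of $K$.

On the other hand,
$$\|\varphi(s)-z\|^2=s^2-2|s|\zeta\sin\theta+\zeta^2 .$$
This is at most $s^2-|s|\zeta\sin\theta$ for $|s|\ge\zeta/\sin\theta$, and it is always at most $(|s|+\zeta)^2$. So the archive formed by $z$ and the $\varphi(i)$ with $i\ne0$ has
$$E\le\gamma_pm-cK\theta^4+CK^2\theta^5 .$$
For large $K$ and small $\theta$ we conclude that $y_0=z$.

If $n=0$, the formula for $\|\varphi(s)-z\|$ gives $U=O(\theta^4)$. If $n\ge1$, let $\sigma$ be the parameter where the cells of $z$ and $y_1$ meet. By optimality and (2), the points $y_1,\dots,y_n$ are the midpoints of $n$ equal parts of the segment $\varphi([\sigma,m/2])$. These parts have half-length $r=(m/2-\sigma)/(2n)$.

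At $\sigma$ we have $r=\|\varphi(\sigma)-z\|=\sigma+O(\theta^4)$. Hence $r$ and $\sigma$ equal $\frac12+O(\theta^4)$, and $\|y_1-z\|=1+O(\theta^4)$. The other edge is treated in the same way, so $U=O(\theta^4)=O(\delta^2)$. □

### 3.4 Optimal archives for disconnected Pareto fronts

Now let the closure $\Gamma$ of $F^*$ be a union of finitely many disjoint compact arcs $\Gamma_j$ of the kind described in Sect. 2, and assume that $\Gamma\subset F$. Passing to the closure admits dominated end points, which occur in the test problem ZDT3.

Let $L_j$ be the length of $\Gamma_j$ and $L=\sum L_j$. We parametrize the arcs over disjoint intervals, include end gaps at all their end points, and take the maximum over all arcs in the definition of $\delta$. Exchanges may use any point of $\Gamma$.

**Theorem 3** *In this setting, let $Y_m$ be an optimal archive of size $m$ for each $m$. Then $U(Y_m)\to0$ if and only if every $\Gamma_j$ is asymptotically smooth. In that case, for large $m$,*
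$$U(Y_m)\le C\big(\sqrt\delta\log(1/\delta)+1/m\big),$$
*where $C$ depends on $p$ and $\Gamma$, and the first term is read as zero if $\delta=0$.*

*Proof* We do not rescale here, and constants may depend on $\Gamma$. Write $Y=Y_m$. Compare $Y$ with an archive that has $L_j/\lambda+O(1)$ points on each $\Gamma_j$, placed at the midpoints of equal subarcs. The first-order terms cancel, so
$$E(Y)\le\gamma_pm\lambda^{p+1}\big(1+O(m^{-2})\big).\tag{16}$$

In particular $\max_{x\in\Gamma}d(x,Y)\to0$. No cell is empty, as in Lemma 2. For large $m$, each cell therefore belongs to exactly one arc. So $Y$ splits into archives $Y^j$ of sizes $m_j$ for the arcs $\Gamma_j$, which stay a fixed positive distance apart, and $E(Y)=\sum_jE_j(Y^j)$.

An exchange that lowers $E_j$ also lowers $E$. Hence $Y^j$ is semistable for $\Gamma_j$ whenever $Y^j\not\subset\Gamma_j$, and all $Y^j$ are stable if $G(Y)<E(Y)$.

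Put $\lambda_j=L_j/m_j$. By (4),
$$E_j(Y^j)\ge\tfrac12\,8^{-p}m_j\lambda_j^{p+1}.\tag{17}$$
With (16) and $m_j\le m$, this gives $c\lambda\le\lambda_j\le C\lambda$.

Suppose that all arcs are asymptotically smooth. By Lemma 1, the defect parameter of $\Gamma_j$ at the scale $\lambda_j$ is $O(\delta)$, and $\delta\to0$. Lemma 3 and (17) give $G(Y)<E(Y)$ for large $m$. So Proposition 1 applies to every $Y^j$, and it remains to compare $\lambda_j$ with $\lambda$.

By (9) and (3), $E_j(Y^j)\ge\gamma_pm_j\lambda_j^{p+1}(1-C\delta)$. Since $\sum m_j\lambda_j=m\lambda$, inequalities (16) and (2) give
$$\sum_jm_j(\lambda_j/\lambda-1)^2\le Cm(\delta+m^{-2}).$$
As $m_j\ge cm$, we obtain $\lambda_j/\lambda=1+O(\sqrt\delta+1/m)$. This proves the bound.

Conversely, let $\varepsilon=U(Y)\to0$. The cells of $Y^j$ cover $\Gamma_j$, so $m_j(1+\varepsilon)\lambda\ge L_j$ for all $j$. Since $\sum m_j=m$, it follows that $\lambda_j/\lambda=1+O(\varepsilon)$. Thus each $Y^j$ has unevenness $O(\varepsilon)$ relative to $\Gamma_j$.

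Proposition 2(a) gives $G(Y)\le\lambda\sum_jm_j(\lambda_j/20)^p$. By (17), this is less than $E(Y)$ for large $m$, so all $Y^j$ are stable. Proposition 2(b) and Lemma 1 give $\delta(L/m)\to0$, and we conclude as in Corollary 1(a). □

In particular, $U(Y_m)=O(m^{-1}\log m)$ if the arcs are of class $C^2$. This covers the fronts of DENT and ZDT3, which were examined numerically in [11].

## 4 Conclusions and outlook

For bi-objective fronts made of finitely many disjoint arcs, optimal $\Delta_p$ archives have asymptotically even gaps and cells exactly when the arcs are asymptotically smooth. The criterion depends neither on $p\in[1,\infty)$ nor on the dominated feasible points. For compact connected fronts, the unevenness lies between constant multiples of $\delta^2$ and $\sqrt\delta\log(1/\delta)$ at every archive size, and neither exponent can be improved.

Two questions remain. Our converse uses gaps and cell lengths together, and we do not know whether either of them alone forces asymptotic smoothness. Also, the example that requires the logarithm has $p=2$ and isolated feasible points. We have not determined whether the logarithm can be dropped when $F=F^*$ or when all dominated points near the front are feasible.
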